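# The Price of a Curved Boundary in Binary Adversarial Optimisation with the (1,λ)-CoEA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary test-based problem, a co-evolutionary algorithm (CoEA) only learns whether a design passes a test. Lehre and Lin proved that their $(1,\lambda)$-CoEA approximates the optimum of the Diagonal game in polynomial time. They asked what happens on General-Boundary games, where a curve replaces the diagonal.

We answer this for smooth increasing curves through the centre and the two ends of the diagonal. Let $\alpha$ be the supremum of the slopes and inverse slopes of the chords from the centre to the upper half of the curve. Suppose that $\alpha>1$, and fix a small enough constant accuracy. With at most $n^\beta$ offspring, where $\beta<\alpha$, the algorithm needs $\exp(n^{1-\beta/\alpha-o(1)})$ evaluations, for every mutation probability up to $1/2$ shared by the two players. With mutation probability $\Theta(1/n)$ and periodic restarts this bound is tight, and any $\beta>\alpha$ gives runtime $\lambda n^{1+o(1)}$. The optimal runtime exponent with a shared rate is therefore $1+\alpha$, which can be arbitrarily large. On an explicit curve with one vertical tangent, every population size and shared rate gives super-polynomial runtime. In contrast, with two different mutation rates and restarts, $n^{1+o(1)}$ expected evaluations suffice on all these games.

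## 1 Introduction

Competitive CoEAs evolve designs together with the tests that evaluate them, as in Hillis' work on sorting networks [7]. Progress depends on the two sides remaining evenly matched. If one side gets too far ahead, all offspring receive the same payoff and selection stops working. This pathology is called disengagement. Watson and Pollack [13] exhibited it in numbers games, whose dynamics were later studied analytically by Funes and Pujals [3]. Cartlidge and Bullock [2] showed experimentally that an inherent advantage for one side promotes it.

Lehre and Lin [9] began the runtime analysis of binary test-based problems. In their General-Boundary game, a design $x\in\{0,1\}^n$ passes a test $y\in\{0,1\}^n$ if $|y|_1\le c(|x|_1)$. They analysed the case $c(k)=k$, called Diagonal. Take mutation probability $\chi/n$ with constant $\chi\in(0,1)$, restarts from $(0^n,0^n)$, and a polynomial $\lambda\ge Cn^{4/(1-\chi)}$ with $C$ large enough. Then their $(1,\lambda)$-CoEA approximates the optimum in $O(\lambda n)$ expected evaluations. They recommended large samples and low mutation rates for similar problems, and left other boundaries for future work.

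They later analysed a population-based CoEA on Diagonal and proved that some single-pair algorithms fail there [10]. Related limits on parameters include Lehre's co-evolutionary error threshold [8] and the logarithmic offspring threshold of the $(1,\lambda)$-EA on OneMax [12]. We know of no runtime analysis of the $(1,\lambda)$-CoEA on a curved boundary. We address two questions.

1. How far does the polynomial guarantee for Diagonal extend, and which feature of the boundary determines the number of offspring required?
2. Does the cost of a curved boundary come from the game or from the design of the algorithm?

### Our Contributions

We consider increasing boundaries through $(0,0)$, $(n/2,n/2)$ and $(n,n)$, and approximations of small constant accuracy.

For smooth boundaries we identify a geometric quantity $\alpha\ge1$. Whenever $\alpha>1$, the critical offspring population size is $n^{\alpha+o(1)}$, and we determine the exponent of the stretched-exponential runtime below it (Theorems 1 and 3). The lower bound allows any shared $\chi\in(0,n/2]$ and any restart schedule. The upper bound uses constant $\chi$ and periodic restarts. The exponent depends only on chords from the centre, however steep the tangents are.

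Thus no fixed polynomial population size works on all smooth boundaries, even among those uniformly close to Diagonal. If one vertical tangent is allowed, a single game defeats every choice of $\lambda$ and shared $\chi$ (Theorem 2).

The cause is the shared mutation rate. With two rates and restarts, one parameter setting takes $n^{1+o(1)}$ expected evaluations on every smooth boundary and on this hard example (Theorem 4). Letting one player move more slowly is an established idea in stochastic approximation [1], GAN training [6] and empirical coevolution [11]. Here it gives a provable super-polynomial speed-up.

## 2 Preliminaries

For the current pair $(x,y)$, write $X=|x|_1$ and $Y=|y|_1$. Let $w(k)=2k/n-1$ and $D=\lceil\ln^2n\rceil$. A quantity is *negligible* if it is $n^{-\omega(1)}$, and "w.h.p." means with probability $1-o(1)$. We take $n$ sufficiently large. Hidden constants may depend on the boundary and on parameters declared constant, but not on the current state.

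### 2.1 General-Boundary Games

**Definition 1.** A *boundary* is an increasing homeomorphism $\varphi$ of $[-1,1]$ with $\varphi(0)=0$ and a continuous positive derivative on $(0,1]$. It is *smooth* if it has such a derivative on all of $[-1,1]$. Its game is given by
$$c(k)=\frac n2\bigl(1+\varphi(w(k))\bigr),\qquad g_c(x,y)=\begin{cases}1&Y\le c(X),\\0&\text{otherwise.}\end{cases}$$
We say that $x$ *wins* if the payoff is $1$, and that $y$ wins otherwise. The *gap* is $G=c(X)-Y$.

Only the design $1^n$ passes the hardest test $1^n$. Following [9], a pair is an *$\varepsilon$-approximation* if $2n-X-Y<\varepsilon n$.

**Definition 2.** The *chord exponent* of a smooth boundary is
$$\alpha=\sup_{0<w\le1}\max\left\{\frac{\varphi(w)}w,\frac w{\varphi(w)}\right\}.$$

We have $\alpha=1$ exactly when $\varphi$ is the identity on $[0,1]$. For $\delta\in(0,1)$ and $k>0$, the smooth boundary $(1-\delta)w+\delta\tanh(kw)/\tanh k$ stays within $\delta$ of the identity. Its exponent $1-\delta+\delta k/\tanh k$ takes every value in $(1,\infty)$ as $k$ varies. We also use the non-smooth boundary
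$$\varphi_\infty(w)=w\bigl(1+\ln(1/|w|)\bigr)^{1/20},\qquad\varphi_\infty(0)=0.$$

### 2.2 The (1,λ)-CoEA

The algorithm of [9] updates $y$ in odd generations and $x$ in even generations. The player being updated, called the *mover*, creates $\lambda$ independent offspring by bit-wise mutation. It moves to a uniformly random offspring among those that win against the current opponent. If none wins, it chooses uniformly among all offspring.

The mutation probabilities are $\chi_x/n$ and $\chi_y/n$, with $\chi_x,\chi_y\in(0,n/2]$. The original algorithm has a *shared rate* $\chi_x=\chi_y=\chi$. Starts and restarts are uniformly random unless stated otherwise. The runtime $T$ is $\lambda$ times the number of generations until the current pair is an $\varepsilon$-approximation. A *round* is a generation of $y$ followed by a generation of $x$.

As the offspring are identically distributed, we may assume that the mover selects the first winning offspring, or the first offspring if none wins. The *step* of an offspring is its change in the number of ones.

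**Definition 3.** The mover's *need* $d$ is the least integer step, feasible or not, that would make it win. Let $\Delta^*$ be the selected step. The generation is

- a *crossing* if $\Delta^*\ge d\ge1$;
- a *touch* if $\Delta^*=d$;
- a *replacement* if the selected offspring is not the first.

The selected step is at least the step $\Delta$ of the first offspring. With $Q=\Pr(\Delta\ge d)$ and $\pi=\sum_{i=0}^{\lambda-1}(1-Q)^i\in[1,\lambda]$, we have
$$\Pr(\Delta^*=k)=\pi\Pr(\Delta=k)\qquad\text{for }k\ge d.\tag{1}$$

Our arguments hold whichever player is awarded the states with $G=0$. We may therefore exchange the players, which replaces $\varphi$ by $\varphi^{-1}$ and preserves $\alpha$.

### 2.3 Mutation and Selection Toolbox

We use additive drift [5], exponential potentials in the manner of Hajek [4], and three elementary lemmas. All proofs follow the references. Define
$$\Lambda_w(\theta)=\cosh\theta-1-w\sinh\theta.$$

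**Lemma 1.** Mutate a parent with $k$ ones at rate $\chi$. Let $U$ and $V$ be the numbers of flipped zeros and ones, and let $\Delta=U-V$.

(a) $\mathrm E[\Delta]=-\chi w(k)$ and $\mathrm E[e^{\theta\Delta}]\le\exp(\chi\Lambda_{w(k)}(\theta))$.

(b) $\Pr(U+V\ge i)\le\chi^i/i!$. If $\chi=O(\log n)$, then $\mathrm E[e^{C(U+V)};\,U+V>D]\le\chi n^{-\omega(1)}$ for every constant $C$.

(c) $\Pr(\Delta\ge d+i)\le\frac{(2\chi)^i}{i!}\Pr(\Delta\ge d)$ for all integers $d,i\ge0$.

(d) If $\chi=O(1)$ and $1\le d\le n-k$, then $\Pr(\Delta=d)=\Omega\bigl((\chi(n-k)/(nd))^d\bigr)$.

**Lemma 2.** If the mover has rate $\chi=O(\log n)$ and $\lambda\le n^{O(1)}$, then in every state
$$\Pr(\text{replacement})\le3D\Pr(\text{touch})+\chi n^{-\omega(1)}.$$

So a player that benefits from selection also risks landing exactly on the boundary.

**Lemma 3.** Let $\psi$ be continuously differentiable on $[-1,1]$, and let $c_\psi(k)=\frac n2(1+\psi(w(k)))$. Let $\Delta_x,\Delta_y$ be independent mutation steps at a shared rate $\chi=O(\log n)$. Put
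$$\xi=c_\psi(X+\Delta_x)-c_\psi(X)-\Delta_y,\qquad\mu=w(Y)-w(X)\psi'(w(X)).$$
Then, uniformly for $|\theta|\le1$,
$$\mathrm E[e^{\theta\xi}]\le\exp\bigl(\chi(\theta\mu+O(\theta^2)+|\theta|\,o(1))\bigr)+\chi n^{-\omega(1)}.$$

This explains why chords matter. Near the boundary at $w>0$, mutation gives the gap a drift of about $\chi w(\varphi(w)/w-\varphi'(w))$. A lead of $x$ shrinks where the tangent is steeper than the chord, and grows where it is flatter.

## 3 A Shared Mutation Rate cannot Beat the Chord Exponent

In this section, $\chi\in(0,n/2]$ is shared and may depend on $n$. Restarts may occur at arbitrary times. Each start is either uniformly random or $(0^n,0^n)$.

For Lemmas 4–6, assume $\lambda\le n^{O(1)}$. Suppose that constants $w_0\in(0,1)$, $s$ and $\varepsilon>0$ satisfy
$$1<s<\varphi'(w_0)<\varphi(w_0)/w_0,\qquad\varphi(w_0)<1-2\varepsilon.\tag{2}$$
By continuity, there are constants $0<a_0<w_0<a<1$ and
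$$K<\varphi(a_0)<b_0<b_1<b_2<b_3<\varphi(a)<1-2\varepsilon$$
such that $\varphi'(w)>s$ and $w\varphi'(w)<K$ on $[a_0,a]$. In particular, $sa<b_0$.

The *window* is the range $b_0\le w(Y)<b_3$. An *attempt* begins when $w(Y)\ge b_1$ and no attempt is in progress. It ends at a restart or when $Y$ is outside the window, and it *succeeds* if $w(Y)\ge b_3$. Reaching an $\varepsilon$-approximation requires a successful attempt.

### 3.1 Characteristic Lemma for a Shared Rate

For integers $i\ge0$, let $I(i)=\max_\theta\{\theta i-\chi\Lambda_a(\theta)\}$. The maximiser $\theta_i$ solves $\chi(\sinh\theta_i-a\cosh\theta_i)=i$. Consequently,
$$\theta_i\ge a,\qquad I(0)=\chi\bigl(1-\sqrt{1-a^2}\bigr),\qquad a\le I(i)-I(i-1)\le\theta_i\quad(i\ge1).\tag{3}$$

**Lemma 4.** (a) If $Y$ is in the window and $\theta\ge0$, then $\mathrm E[e^{\theta\Delta_y}]\le\exp(s\chi\Lambda_a(\theta))$.

(b) If $\chi=O(\log n)$, $1\le i=O(\log n)$ and $w(X)\le a$, then
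$$\Pr(\Delta_x\ge i)=\Omega(e^{-I(i)}/\log^2n),\qquad 1/\chi\le e^{\theta_i}\le O(\log n)/\chi.$$

Informally, if a jump of $x$ has probability $p$, then a jump of $y$ that is $s$ times as long has probability at most about $p^s$. A jump of probability $\lambda^{-1/s}$ therefore puts $x$ beyond the reach of $\lambda$ offspring.

### 3.2 Disengagement

The next lemma concerns attempts that are not interrupted by restarts.

**Lemma 5.** Suppose $\lambda>e^{sI(0)}$. There are a constant $R$ and a number $\rho=\lambda^{-1/s}/\operatorname{polylog}n$ with the following property. After any touch by $y$ during an attempt, with probability at least $\rho$, player $y$ makes at most $R$ further replacements in that attempt.

To traverse the window, $y$ needs many replacements, and by Lemma 2 these bring many touches. Each touch risks lasting disengagement.

**Lemma 6.** The probability of reaching an $\varepsilon$-approximation within $N\ge1$ generations is at most
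$$O(N)\exp\bigl(-n\lambda^{-1/s}/\operatorname{polylog}n\bigr).$$
If $\lambda\le e^{sI(0)}$, it is at most $Ne^{-\Omega(n)}$.

Placing the window just after the steepest chord gives the main lower bound.

**Theorem 1.** Let $\varphi$ be a smooth boundary with $\alpha>1$. There is $\varepsilon_0>0$ such that the following hold for every constant $\varepsilon\in(0,\varepsilon_0)$, every shared rate $\chi\in(0,n/2]$ and every restart schedule.

(a) If $\lambda\le n^\beta$ for a constant $\beta\in(0,\alpha)$, then w.h.p. $T\ge\exp(n^{1-\beta/\alpha-\eta})$ for every constant $\eta\in(0,1-\beta/\alpha)$.

(b) For every $\lambda$ and every constant $\eta>0$, w.h.p. $T\ge n^{1+\alpha-\eta}$.

In particular, the population size $\Theta(n^{4/(1-\chi)})$ from [9] gives stretched-exponential runtime on every smooth boundary with $\alpha>4/(1-\chi)$.

**Theorem 2.** On $\varphi_\infty$, fix constants $\varepsilon\in(0,1/2)$ and $k\ge1$. For every $\lambda$, every shared rate $\chi\in(0,n/2]$ and every restart schedule, w.h.p. $T\ge n^k$.

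## 4 The (1,λ)-CoEA Attains the Chord Exponent

Let $\varphi$ be smooth, with $1/S\le\varphi'\le S$ for a constant $S$. Fix constants $\chi,\beta>0$ and $\varepsilon\in(0,1)$, and let $\lambda=\lfloor n^\beta\rfloor$. Choose constants $\alpha'>\alpha$ and $\beta'\in(0,\beta)$. Put $L=\ln n/\ln\ln n$ and $d_0=\lfloor\beta'L\rfloor$.

As in the tube argument of [9], we use the fact that a crossing rarely overshoots by much. On a steep boundary the process may nevertheless leave the tube often, so we must also show that it returns.

**Definition 4.** Consider a state in which the mover needs $d\ge1$. Its *exchange rate* $r$ is $\varphi'(w(X))$ if $y$ moves, and $1/\varphi'(w(X))$ if $x$ moves. The state is

- *close* if $d\le d_0$;
- *safe* if it is close, or if $d\le2SD$ and $r>\alpha'$;
- *interior* if $n-n/\ln n\le X+Y\le(2-\varepsilon)n$.

**Lemma 7.** Condition on any state and on a crossing in the next generation. The resulting state is safe with probability at least $1-n^{-\beta'/\alpha'+o(1)}$, and close with probability $1-n^{-\Omega(1)}$.

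### 4.1 Phase 1

The players first have to meet near the centre.

**Lemma 8.** From a uniformly random start, with probability at least $n^{-o(1)}$, a close state with $X+Y\ge n-2n^{2/3}$ occurs within $3n$ generations.

### 4.2 Phase 2

An exchange rate above $\alpha'$ makes large leads more likely. It also means that mutation removes them quickly.

**Lemma 9.** From a safe interior state, except with negligible probability, the mover crosses within $2D^2$ generations and no offspring in these generations flips more than $D$ bits. If the state is close, the crossing occurs in the first generation, except with negligible probability.

**Theorem 3.** Let $\varphi$ be a smooth boundary, and let $\chi,\beta,\eta>0$ and $\varepsilon\in(0,1)$ be constants. With shared rate $\chi$, $\lambda=\lfloor n^\beta\rfloor$ and a restart every $6n$ generations,
$$\mathrm E[T]\le\lambda n^{1+o(1)}\exp\bigl(n^{1-\beta/\alpha+\eta}\bigr).$$
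If also $\alpha>1$ and $\varepsilon<\varepsilon_0$, then
$$\mathrm E[T]=\begin{cases}\exp\bigl(n^{1-\beta/\alpha+o(1)}\bigr)&\text{if }\beta<\alpha,\\ \lambda n^{1+o(1)}&\text{if }\beta>\alpha.\end{cases}$$

For $\alpha>1$ and $\varepsilon<\varepsilon_0$, Theorem 1(b) now shows that $1+\alpha$ is the infimum of the runtime exponents attainable with a shared rate.

## 5 Two Mutation Rates Give Almost Linear Runtime

In this section, let $S=(\ln n)^{1/15}$. Call a boundary *moderate* if, for all large $n$,
$$(u-v)/S\le c(u)-c(v)\le S(u-v)\qquad\text{whenever }u,v\in[0,n]\text{ and }u-v\ge1/2.$$
We choose
$$\chi_x=e^{-(\ln n)^{2/3}},\qquad\chi_y=1,\qquad\lambda=\bigl\lceil e^{(\ln n)^{3/4}}\bigr\rceil.\tag{4}$$
The design now makes only short jumps, which the test can answer at once. The test may get far ahead, but mutation pulls it back while the design hardly moves.

Let $J=\lceil\sqrt{\ln n}\rceil$, $\delta=\varepsilon/(3S)$ and $\gamma=1/(12D^2)$. Our potential is
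$$Z=(X-n/2)-\gamma(Y-n/2).$$
A round is *regular* if no offspring of $x$ flips more than $J$ bits, no offspring of $y$ flips more than $D$ bits, and $y$ wins after its own generation.

**Lemma 10.** On a moderate boundary with parameters (4), suppose that a round starts with $Z\ge\sqrt n$, $X<(1-\delta)n$ and $G\le SJ$. The round is regular except with negligible probability, and the expected increase of $Z$ is at least $\gamma Z/(2Sn)$.

**Theorem 4.** Every smooth boundary is moderate, and so is $\varphi_\infty$. On any moderate boundary and for any constant $\varepsilon\in(0,1)$, the $(1,\lambda)$-CoEA with parameters (4) and a restart every $4nD^{15}$ generations satisfies
$$\mathrm E[T]\le n\,e^{O((\ln n)^{3/4})}=n^{1+o(1)}.$$

## 6 Discussion and Conclusion

With a shared mutation rate, the guarantee for Diagonal extends to each smooth boundary, but its polynomial degree cannot be bounded uniformly. It does not extend to $\varphi_\infty$. Lowering both rates together cannot improve the exponent $1+\alpha$, whereas lowering only one gives almost linear runtime.

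Several questions remain. Our lower bounds do not cover $\alpha=1$, which includes Diagonal itself, and we do not resolve the critical case $\beta=\alpha$. Our upper bounds concern approximations and use restarts. The parameters (4) were chosen for an asymptotic proof, and we have not tested them experimentally.

## References

1. Borkar, V.S.: Stochastic approximation with two time scales. Systems & Control Letters 29 (1997)
2. Cartlidge, J., Bullock, S.: Combating coevolutionary disengagement by reducing parasite virulence. Evolutionary Computation 12(2) (2004)
3. Funes, P., Pujals, E.: Intransitivity revisited: coevolutionary dynamics of numbers games. GECCO (2005)
4. Hajek, B.: Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability 14(3) (1982)
5. He, J., Yao, X.: Drift analysis and average time complexity of evolutionary algorithms. Artificial Intelligence 127 (2001)
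6. Heusel, M., Ramsauer, H., Unterthiner, T., Nessler, B., Hochreiter, S.: GANs trained by a two time-scale update rule converge to a local Nash equilibrium. NeurIPS (2017)
7. Hillis, W.D.: Co-evolving parasites improve simulated evolution as an optimization procedure. Physica D 42 (1990)
8. Lehre, P.K.: Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. Algorithmica (2024)
9. Lehre, P.K., Lin, S.: Overcoming binary adversarial optimisation with competitive coevolution. PPSN (2024), arXiv:2407.17875
10. Lehre, P.K., Lin, S.: Towards runtime analysis of population-based co-evolutionary algorithms on sparse binary zero-sum game. AAAI (2025)
11. Olsson, B.: Co-evolutionary search in asymmetric spaces. Information Sciences 133 (2001)
12. Rowe, J.E., Sudholt, D.: The choice of the offspring population size in the $(1,\lambda)$ evolutionary algorithm. Theoretical Computer Science 545 (2014)
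13. Watson, R.A., Pollack, J.B.: Coevolutionary dynamics in a minimal substrate. GECCO (2001)

## Omitted Proofs

### Proof of Lemma 1

The variables $U$ and $V$ are independent binomials with means $\chi(1-w(k))/2$ and $\chi(1+w(k))/2$. Every binomial variable $B$ satisfies
$$\mathrm E[e^{tB}]\le\exp\bigl(\mathrm E[B](e^t-1)\bigr).\tag{5}$$
This gives (a).

A union bound over sets of $i$ bits gives the first part of (b). The second part follows by summing $(e^C\chi)^i/i!$ over $i>D$.

Since $\chi/n\le1/2$, we have $\Pr(U=l+1)\le\frac{2\chi}{l+1}\Pr(U=l)$ for $l\ge0$. To obtain (c), iterate this $i$ times, condition on $V$, and sum over $l\ge d+V$.

For (d), use $\Pr(\Delta=d)\ge\binom{n-k}d(\chi/n)^d(1-\chi/n)^n$ and $\binom{n-k}d\ge((n-k)/d)^d$. ∎

### Proof of Lemma 2

A replacement has probability
$$(1-Q)\bigl(1-(1-Q)^{\lambda-1}\bigr)\le(1-Q)\pi Q\le\pi\min\{Q,1-Q\}.$$
Up to a shift, $\Delta$ is a sum of independent Bernoulli variables, so its distribution is unimodal. Hence $\Pr(\Delta=k)\le\Pr(\Delta=d)$ holds for all $k\ge d$ or for all $k\le d$. In either case,
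$$\min\{Q,1-Q\}\le(2D+1)\Pr(\Delta=d)+\Pr(|\Delta|>D).$$
Now apply (1), Lemma 1(b) and $\pi\le\lambda$. ∎

### Proof of Lemma 3

If the offspring of $x$ flips at most $D$ bits, uniform continuity of $\psi'$ gives
$$\theta\xi\le\theta\psi'(w(X))(U_x-V_x)+|\theta|\,o(1)(U_x+V_x)-\theta(U_y-V_y).$$
Apply (5) to these four independent binomials, using $e^t-1=t+O(t^2)$. This gives the main term. In all cases $|\xi|=O(U_x+V_x)+|\Delta_y|$. By Lemma 1(b), the remaining event contributes at most $\chi n^{-\omega(1)}e^{O(\chi)}=\chi n^{-\omega(1)}$. ∎

### Proof of Lemma 4

For $w\ge b_0>sa$ and $\theta\ge0$,
$$s\Lambda_a(\theta)-\Lambda_w(\theta)=(s-1)(\cosh\theta-1)+(w-sa)\sinh\theta\ge0.$$
Together with Lemma 1(a), this proves (a).

For (b) we use Cramér's exponential tilting. Put $m_\pm=\chi(1\mp a)/2$ and $u_\pm=m_\pm e^{\pm\theta_i}$. Then
$$u_+-u_-=i,\qquad u_++u_--\chi=\chi\Lambda_a(\theta_i).$$
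As $u_-\le\chi$, we have $1\le u_+\le i+\chi=O(\log n)$. This gives both bounds on $e^{\theta_i}$.

The step $\Delta_x$ is stochastically decreasing in $X$, so assume $X=\lfloor n(1+a)/2\rfloor$. Let $i_\pm=\lfloor u_\pm\rfloor$, so that $i_+-i_-=i$. Write $P_m(l)=e^{-m}m^l/l!$. Since $\chi$ and $i_\pm$ are $O(\log n)$, the binomial formula gives
$$\Pr(U=i_+,V=i_-)=(1+o(1))P_{m_+}(i_+)P_{m_-}(i_-)=(1+o(1))e^{-I(i)}P_{u_+}(i_+)P_{u_-}(i_-).$$
A Poisson variable of mean $u$ has mode $\lfloor u\rfloor$ and lies in $[0,2u]$ with probability at least $1/2$. Thus $P_u(\lfloor u\rfloor)\ge1/(4u+2)$, which completes the proof. ∎

### Proof of Lemma 5

By (3), the hypothesis implies $\chi=O(\log n)$. Let $j\ge0$ be the least integer with $\lambda e^{-sI(j)}\le1/2$. Then $1\le j=O(\log n)$. Write
$$\theta=\theta_j,\qquad p=e^{-I(j)},\qquad q=\lambda p^s\le1/2,\qquad\nu=\min\{\chi,1\}.$$
Minimality of $j$, (3) and Lemma 4(b) give
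$$e^{-\theta}\le\nu,\qquad p\ge e^{-\theta}(2\lambda)^{-1/s}=\Omega(\chi\lambda^{-1/s}/\log n).\tag{6}$$
If $Y$ is in the window and $y$ needs $d$, Lemma 4(a) and Markov's inequality give
$$\Pr(\text{some offspring of }y\text{ wins})\le\lambda e^{s\chi\Lambda_a(\theta)-\theta d}=qe^{-\theta(d-sj)}.\tag{7}$$

**Step 1: a large lead persists.** Define $\psi=\varphi$ on $[a_0,a]$. Extend it to the left with constant slope $\varphi'(a_0)$, and to the right with $\psi'(w)=\min\{\varphi'(w),K/w\}$. Then $\psi$ is increasing and continuously differentiable, and $w\psi'(w)\le K$ everywhere.

Let $H=c_\psi(X)-Y$. If $Y$ is in the window and $H\ge0$, then $w(X)>a_0$. Since $\psi\le\varphi$ there, $y$ needs $d\ge G\ge H$.

In the window, Lemma 3 applies with $\mu\ge b_0-K>0$. So there are constants $\kappa\in(0,a]$ and $\kappa'\in(0,1]$ with $\mathrm E[e^{-\kappa\xi}]\le1-\kappa'\nu$. At the start of each round, define
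$$F=e^{-\kappa(H-sj-1)}/\kappa'.$$
Suppose $F<1$, so that $H>sj+1$. By (6) and (7), some offspring of $y$ wins with probability at most $\nu e^{-\kappa(H-sj-1)}=\kappa'\nu F$. If none wins, $y$ keeps its first offspring, and $x$ moves at least as high as its first offspring. Hence $H$ changes by at least $\xi$, and the next value $F'$ satisfies
$$\mathrm E[F';\ \text{no offspring of }y\text{ wins}]\le(1-\kappa'\nu)F.$$

Consider the process that equals $\min\{F,1\}$ until an offspring of $y$ wins, and equals $1$ afterwards. The two estimates show that it is a supermartingale during the attempt. Choose a constant integer $M$ with $e^{-\kappa(M-1)}\le\kappa'/2$. If a round starts with $H\ge sj+M$, then with probability at least $1/2$ no offspring of $y$ wins again in this attempt. In that case $y$ makes no further replacement.

It remains to reach such a state from a touch with probability $\lambda^{-1/s}/\operatorname{polylog}n$, using $O(1)$ replacements by $y$. If the attempt ends on the way, the conclusion already holds.

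Let $h(k)$ be the least value of $Y$ that wins against $X=k$, so $c(k)\le h(k)\le c(k)+1$. After the touch, $Y=h(X)$ and $G\ge-1$. As $Y$ is in the window, every $k\in[X,X+D]$ has $w(k)\in(a_0,a)$. In this range $H=G$ and $c'>s>1$. In particular, $x$ needs exactly $1$. It suffices that, following a touch, $X$ increases by $j+M+1$ or more while $Y$ stays fixed.

**Step 2: the case $\chi\ge1/4$.** By (3) and Lemma 4(b), $I(j+M+1)\le I(j)+O(\log\log n)$. Hence the next step of $x$ is at least $j+M+1$ with probability at least $p/\operatorname{polylog}n$. By (6), this is enough.

**Step 3: the case $\chi<1/4$.** One extra bit flip may now cost a polynomial factor, so we must account for waiting and for rounding.

Call a generation *idle* if the first offspring is a copy of its parent and is selected. An idle generation changes nothing and is not a replacement. A winning mover is non-idle with probability at most $\chi$. A losing mover is non-idle with probability at most $\chi+\pi Q$.

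Suppose one player is non-idle with probability $r_1$ and makes a desired non-zero step with probability $r_0$. Suppose the other is non-idle with probability $r_2\le3/4$. Whoever moves first, summing a geometric series shows that the first non-idle generation is the desired step with probability at least
$$\frac{r_0}{4(r_1+r_2)}.\tag{8}$$
Also, Lemma 1(c) gives $\Pr(\Delta=i)\ge\Pr(\Delta\ge i)/2$ for $i\ge1$. We use (8) in three situations.

*(i) After a touch by $y$.* Player $x$ is non-idle with probability at most $2\pi\chi$, and $y$ with probability at most $\chi$. By (1), the first non-idle generation is a step $i\ge1$ of $x$ with probability $\Omega(\Pr(\Delta_x=i)/\chi)$. This is $\Omega(1)$ for $i=1$, and $\Omega(p/(\chi\log^2n))$ for $i=j$.

*(ii) When $y$ needs $d\ge1$.* Its selected step is $d$ with probability at least $\pi Q/2$. Its selected step is $1$ with probability at least $\Pr(\Delta_y=1)(1-\pi Q)$. The probability of a step in $\{1,d\}$ is therefore $\Omega(\chi+\pi Q)$. So the first non-idle generation is such a step with probability $\Omega(1)$.

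*(iii) When $y$ needs $d\ge sj$.* By (7), $y$ is non-idle with probability at most $\chi+q\le3/4$. Thus the first non-idle generation is a step $1$ of $x$ with probability $\Omega(\chi/(\chi+q))$. If $d\ge sj+1$, then (6) and (7) improve this to $\Omega(1)$.

Apply (i) with $i=1$, followed by at most $h(X+1)-h(X)=O(1)$ applications of (ii). With probability $\Omega(1)$, this leads from a touch at $X$ to a touch at $X+1$, with at most one replacement by $y$.

Let $X^*$ minimise $h(k)-sk$ over integers $k\in[X,X+D]$. Let $s'=\min_{[a_0,a]}\varphi'>s$. Since $h(X+i)-h(X)\ge s'i-1$, we have $X^*-X\le R:=\lceil1/(s'-s)\rceil$. Moreover,
$$h(X^*+i)-h(X^*)\ge si\qquad\text{for }0\le i\le D-R.\tag{9}$$
With probability $\Omega(1)$ we reach a touch at $X^*$, using at most $R$ replacements by $y$. Next apply (i) with $i=j$, and then apply (iii) $M+1$ times. By (9), the first application of (iii) has $d\ge sj$, and the others have $d\ge sj+1$. None of these moves involves a replacement by $y$. The total probability is
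$$\Omega\left(\frac p{(\chi+q)\log^2n}\right).$$
By (6), $p/\chi=\Omega(\lambda^{-1/s}/\log n)$. Since $p\le\lambda^{-1/s}$ and $s>1$, we also have $p/q=p^{1-s}/\lambda\ge\lambda^{-1/s}$. The probability is therefore $\Omega(\lambda^{-1/s}/\log^3n)$. ∎

### Proof of Lemma 6

An offspring of a parent at position $w<b_1$ has expected position $(1-2\chi/n)w\le b_1$. By Hoeffding's inequality, some offspring exceeds $b_2$ with probability at most $\lambda e^{-\Omega(n)}=e^{-\Omega(n)}$. A start or restart has $w(Y)\ge b_1$ with probability $e^{-\Omega(n)}$.

By a union bound over generations, it suffices to bound the success probability of one attempt starting with $w(Y)\le b_2$. We may ignore restarts, which can only cut it short. Success requires $Y$ to increase by at least $\ell=(b_3-b_2)n/2$.

If $\lambda\le e^{sI(0)}$, sum over the offspring and use Lemma 4(a) to obtain
$$\mathrm E[e^{\theta_0\Delta_y^*}]\le\lambda e^{-sI(0)}\le1.$$
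Thus $e^{\theta_0Y}$ is a supermartingale during the attempt. The success probability is at most $e^{-a\ell}$.

Now suppose $\lambda>e^{sI(0)}$, so $\chi=O(\log n)$. For each generation $t$ of $y$ in the attempt, define
$$\sigma_t=\min\{\Pr(\text{replacement}),\,3D\Pr(\text{touch})\},$$
with both probabilities conditional on the preceding history. Let $A_t$ be the sum of these values up to generation $t$, and let $A$ be their total over the attempt.

Divide the attempt into epochs. An epoch runs until the next touch by $y$, and then until $y$ has made $R+1$ further replacements. The first part contains at most one touch, so its expected contribution to $A$ is at most $3D$. Likewise, the second part contributes at most $R+1$ in expectation. By Lemma 5, each epoch is completed with probability at most $1-\rho$. Hence $\mathrm E[A]\le4D/\rho$ from every starting state in the window.

Since $\sigma_t\le1$, repeated use of Markov's inequality and the Markov property gives
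$$\Pr(A>9iD/\rho)\le2^{-i}\qquad\text{for all integers }i\ge0.\tag{10}$$

Next, Lemmas 1 and 2 give
$$\begin{aligned}\mathrm E[e^{\Delta_y^*/D}]&\le\mathrm E[e^{\Delta_y/D}]+e\Pr(\text{replacement})+\lambda\mathrm E[e^{\Delta_y/D};\Delta_y>D]\\&\le1-\Omega(\chi/D)+e\sigma_t+\chi n^{-\omega(1)}\\&\le\exp(e\sigma_t).\end{aligned}$$
So $\exp(Y_t/D-eA_t)$ is a supermartingale during the attempt. The success probability is therefore at most
$$\Pr\bigl(eA>\ell/(2D)\bigr)+e^{-\ell/(2D)}.$$
By (10), this is at most $3\exp(-\Omega(n\rho/D^2))$. ∎

### Proof of Theorem 1

Let $m(w)=\varphi(w)/w$, with $m(0)=\varphi'(0)$. After exchanging the players if necessary, $\alpha=\max_{[0,1]}m$. Let $w^*$ be the largest maximiser. As $m(1)=1<\alpha$, we have $w^*<1$. Set $\varepsilon_0=(1-\varphi(w^*))/2$.

For $w>0$ we have $m'(w)=(\varphi'(w)-m(w))/w$. Hence $\varphi'(w^*)=\alpha$, which also holds if $w^*=0$. By the mean value theorem, there are points $w_0>w^*$ arbitrarily close to $w^*$ with $m'(w_0)<0$. Thus (2) can be satisfied for every $s\in(1,\alpha)$ and $\varepsilon<\varepsilon_0$.

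For (a), choose $s$ with $\beta/s<\beta/\alpha+\eta/2$ and apply Lemma 6.

For (b), we may assume $\eta<1$. If $\lambda\le n^{\alpha-\eta/2}$, use (a). If $\lambda\ge n^{1+\alpha}$, then w.h.p. at least one generation is needed, which suffices. In the remaining range, fix any $s\in(1,\alpha)$. If $\lambda\le e^{sI(0)}$, Lemma 6 gives exponential runtime. Otherwise $\chi=O(\log n)$, and w.h.p. no offspring in the first $n$ generations flips more than $D$ bits. Then $\Omega(n/D)$ generations are needed, so $T\ge n^{1+\alpha-\eta}$. ∎

### Proof of Theorem 2

For $w\in(0,1]$, put $l=1+\ln(1/w)$. Then
$$\varphi_\infty'(w)=l^{1/20}\left(1-\frac1{20l}\right)<l^{1/20}=\frac{\varphi_\infty(w)}w.\tag{11}$$
The derivative tends to infinity as $w\to0$. Hence (2) holds with $s=2k$ and a small enough constant $w_0$. If $\lambda\le n^k$, Lemma 6 bounds the probability of success within $n^k$ generations by $O(n^k)\exp(-\sqrt n/\operatorname{polylog}n)=o(1)$. If $\lambda>n^k$, one generation already costs more than $n^k$ evaluations, and w.h.p. the initial pair is not an $\varepsilon$-approximation. ∎

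### Proof of Lemma 7

Let $k=\Delta^*-d$ be the overshoot. By (1) and Lemma 1(c), its conditional distribution satisfies $\Pr(k\ge i)\le(2\chi)^i/i!$. Thus $k>D$ has negligible probability, and
$$\Pr\bigl(k\ge(z-o(1))L\bigr)\le n^{-z+o(1)}\qquad\text{for every constant }z>0.$$

Suppose $k\le D$, and let $r$ be the exchange rate of the new state. The player who crossed would lose with $k+1$ fewer ones. By uniform continuity of $\varphi'$, the opponent therefore needs at most
$$(r+o(1))(k+1)+1\le2SD.$$
If the state is not close, then $k\ge(\beta'/S-o(1))L$. If it is not safe, then also $r\le\alpha'$, so $k\ge(\beta'/\alpha'-o(1))L$. Both claims follow. ∎

### Proof of Lemma 8

Couple the algorithm with a *neutral process* that always selects the first offspring. They agree until the first replacement.

In the neutral process, all bits evolve independently and remain uniformly distributed. The correlation between a bit's initial value and its value after $n$ rounds tends to $e^{-2\chi}<1$. By the bivariate central limit theorem, with probability $\Omega(1)$ we have $X>n/2>Y$ initially and $X<n/2<Y$ after $n$ rounds. The winner has then changed. Also, w.h.p. throughout these rounds, $X$ and $Y$ stay within $n^{2/3}$ of $n/2$ and no step flips more than $2L$ bits.

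Assume these events, and let $t$ be the first generation in which the neutral winner changes. If there is no replacement before $t$, the algorithm has $|G|\le2SL$ just before $t$. Otherwise, its first replacement is a crossing, because a replacement by the winner would mean that the neutral winner changes.

So with probability $\Omega(1)$, within $2n$ generations and while $X+Y\ge n-2n^{2/3}$, the algorithm makes a crossing or reaches $|G|\le2SL$ near the centre. Suppose the latter happens first. With probability $e^{-O(L)}=n^{-o(1)}$, for the next $O(L)$ rounds the loser's first offspring gains exactly one and the winner's first offspring is a copy. This forces a crossing without decreasing $X+Y$.

Hence, with probability $n^{-o(1)}$, the first crossing occurs within $3n$ generations from a state with $X+Y\ge n-2n^{2/3}$. By Lemma 7, it produces a close state with conditional probability $1-o(1)$. ∎

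### Proof of Lemma 9

In a safe interior state, $|G|=O(D)$. Therefore $w(Y)=\varphi(w(X))+o(1)$, $w(X)\ge-o(1)$, and both strings have $\Omega(n)$ zeros. These three facts persist while $X$ and $Y$ change by $O(D^3)$.

If $1\le d\le d_0$, Lemma 1(d) gives $Q\ge n^{-\beta'-o(1)}$. The probability of not crossing is at most $e^{-\lambda Q}$, which is negligible. With Lemma 1(b), this settles close states.

Otherwise, by symmetry, assume that $y$ moves and that $\varphi'(w)\ge\alpha'-o(1)$ at the initial position $w=w(X)$. Since $\varphi'(0)\le\alpha$ and $w\ge-o(1)$, continuity gives $w\ge\delta_0$ for a constant $\delta_0>0$. While the positions change by $O(D^3)$, Lemma 3 with $\psi=\varphi$ has
$$\mu=\varphi(w)-w\varphi'(w)+o(1)\le-\delta_0(\alpha'-\alpha)+o(1).$$
Consequently, $\mathrm E[e^{\xi/D}]\le1-\Omega(1/D)$.

Call a round *ordinary* if no offspring flips more than $D$ bits and both generations contain a copy of their parent. A round is ordinary except with negligible probability. For a round that starts with $x$ winning, let $E$ be the event that it is ordinary and $y$ does not cross. On $E$, player $x$ still wins afterwards, and the new gap $G'$ satisfies $|G'-G|\le(S+1)D$. We claim that
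$$\mathrm E[e^{(G'-G)/D};E]\le1-\Omega(1/D).\tag{12}$$

If $y$ needs at most $d_0$, this holds because $\Pr(E)$ is negligible. Otherwise $G\ge d_0-1$. On $E$, we have $G'-G=\xi$ unless the first offspring of $x$ loses. That requires $G+\xi\le0$, and hence $\Omega(L)$ flips in the two first offspring. By Lemma 1(b), this has probability $n^{-\Omega(1)}$. The left side of (12) is thus at most $\mathrm E[e^{\xi/D}]+n^{-\Omega(1)}$, which proves the claim.

Initially $G=O(D)$, and $G\ge0$ while $x$ wins. By (12), the probability that $E$ holds for $D^2$ consecutive rounds is at most $O(1)e^{-\Omega(D)}$, which is negligible. ∎

### Proof of Theorem 3

Choose $\alpha'$ and $\beta'$ with $\beta'/\alpha'>\beta/\alpha-\eta$. A *cycle* runs from a safe interior state until the mover crosses. It *fails* if a conclusion of Lemma 9 is violated or the resulting state is not safe. By Lemmas 7 and 9, a cycle fails with probability at most $p_f=n^{-\beta'/\alpha'+o(1)}$.

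Start from the state given by Lemma 8. Consider the auxiliary Markov chain in which each cycle is separately conditioned on not failing. Run it for $2n$ cycles, or until a cycle ends in a state that is not interior.

A cycle from a close state takes one generation and increases $X+Y$ by at least one. Any other cycle takes at most $2D^2$ generations and decreases $X+Y$ by at most $2D^3$. Each new state is close with probability $1-n^{-\Omega(1)}$, also under the conditioning. By Markov's inequality, w.h.p. only $n^{1-\Omega(1)}$ cycles start from states that are not close.

In that event, $X+Y$ never falls below $n-n/\ln n$, and $2n$ cycles would raise it above $2n$. So the auxiliary chain reaches an $\varepsilon$-approximation, and it does so within $3n$ generations.

Every trajectory of at most $2n$ non-failing cycles has true probability at least $(1-p_f)^{2n}$ times its auxiliary probability. Including Phase 1, a run of $6n$ generations succeeds with probability at least $n^{-o(1)}e^{-4np_f}$. Independent restarts give the upper bound.

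For $\beta<\alpha$, let $\eta$ tend to zero and use Theorem 1(a). For $\beta>\alpha$, choose $\eta<\beta/\alpha-1$. The matching lower bound $\Omega(\lambda n/D)$ follows from Lemma 1(b), as in the proof of Theorem 1(b). ∎

### Proof of Lemma 10

By Lemma 1(b), the limits on flipped bits fail with negligible probability, since $\lambda\chi_x^J\le\lambda e^{-(\ln n)^{7/6}}$.

If $y$ starts as the winner, it has a copy among its offspring except with negligible probability. Otherwise $Y\le c(X)$, so $y$ has at least $\delta n/S$ zeros and needs at most $SJ+1$. By Lemma 1(d), each offspring wins with probability $e^{-O(SJ\ln\ln n)}=\lambda^{-o(1)}$. Hence $y$ fails to win with negligible probability. This proves regularity.

Write $\hat X=X-n/2$ and $\hat Y=Y-n/2$. If $\hat X\le0$, then $G\le SJ$ implies $\hat Y\ge S\hat X-SJ$. This would give $Z\le\gamma SJ<1$, so in fact $\hat X>0$. It follows that $\hat Y\ge\hat X/S-SJ$ and $\hat X\ge Z-1\ge\sqrt n-1$. Therefore
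$$\hat Y\ge\hat X/(2S),\qquad\hat X\ge Z.\tag{13}$$

Let $\tau$ be the probability that $y$ touches in this round. A replacement adds at most $2D$ to the step of $y$, unless some offspring flips more than $D$ bits. Lemmas 1 and 2 give
$$\mathrm E[\Delta_y^*]\le-2\hat Y/n+6D^2\tau+n^{-\omega(1)}.$$

After a touch, $x$ needs between $1$ and $S+1$. By Lemma 1(d), each of its offspring wins with probability at least
$$e^{-O(S(\ln n)^{2/3})}=e^{-O((\ln n)^{11/15})}=\lambda^{-o(1)}.$$
Its first offspring loses with probability at least $1-\chi_x$. So after a touch, $x$ makes a replacement with probability at least $1/2$, and this adds at least one to its step. Thus
$$\mathrm E[\Delta_x^*]\ge-2\chi_x\hat X/n+\tau/2.$$

The terms in $\tau$ cancel in the drift of $Z$, because $6\gamma D^2=1/2$. By (13) and $\chi_x=o(\gamma/S)$, the drift is at least
$$\frac{2\gamma\hat Y-2\chi_x\hat X}n-n^{-\omega(1)}\ge\frac{\gamma Z}{2Sn}.\qquad∎$$

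### Proof of Theorem 4

Smooth boundaries are moderate because $S\to\infty$. By (11), $\varphi_\infty'$ is at least $19/20$ and decreases in $|w|$. Its average over an interval of length at least $1/n$ is therefore at most $(1+\ln(2n))^{1/20}\le S$. So $\varphi_\infty$ is moderate too.

By Stirling's formula, with probability at least $e^{-O(S^2)}$ a uniformly random start satisfies
$$3\sqrt n\le X-n/2\le4\sqrt n,\qquad5S\sqrt n\le Y-n/2\le6S\sqrt n.$$
Then $G<0$ and $Z\ge2\sqrt n$. Assume such a start.

Observe the process after each round. Stop when $Z<\sqrt n$, when $X\ge(1-\delta)n$, or when a round is irregular. In the last case, retain the previous value of $Z$. Every regular round ends with $G\le SJ$, so Lemma 10 applies until we stop. If a regular round ends with $X\ge(1-\delta)n$, then
$$2n-X-Y\le\delta n+S\delta n+SJ<\varepsilon n,$$
and the run has succeeded.

The stopped potential changes by at most $D$ per round. Before stopping, its drift is at least $\gamma Z/(3Sn)$, since irregular rounds have negligible probability. Let $B=D^5\sqrt n$ and $f(z)=\ln(B+z)$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, together with $Z\ge\sqrt n$, the drift of $f(Z)$ is at least
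$$\frac1{B+Z}\left(\frac{\gamma Z}{3Sn}-\frac{D^2}B\right)\ge\frac{\gamma Z}{4Sn(B+Z)}\ge\frac1{nD^8}.$$
As $0\le f(Z)\le\ln(2n)$, additive drift bounds the expected number of rounds before stopping by $nD^9$. In particular, stopping at an irregular round has negligible probability.

Let $P$ be the probability of success. Optional stopping gives
$$f(2\sqrt n)\le f(\sqrt n)+(P+n^{-\omega(1)})\ln(2n).$$
Since $f(2\sqrt n)-f(\sqrt n)\ge1/(2D^5)$, we obtain $P\ge D^{-6}$. By Markov's inequality, the process lasts more than $2nD^{15}$ rounds with probability at most $D^{-6}/2$.

Each run of $4nD^{15}$ generations thus succeeds with probability at least $e^{-O(S^2)}D^{-6}/2$. Independent restarts give
$$\mathrm E[T]\le8\lambda nD^{21}e^{O(S^2)}=n\,e^{O((\ln n)^{3/4})}.\qquad∎$$
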